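# How Many Answers Does Social Simulation Need? Instance-Optimal Evaluation and Minimax Training in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM that simulates a person should reproduce that person's response distribution, and total variation (TV) is a standard measure of its success. However, the distribution is latent, and a survey can repeat a question only a few times. We determine what such data reveal, assuming that repeated answers are independent draws and that the simulator's probabilities are known.

For every simulator and every fixed allocation of answers to contexts, we find the minimax error of estimating average TV, up to universal constants. The error follows a *rank law*: with $m$ answers per context, the $j$-th hardest probability in the benchmark has effective sample size $m\min\{m,\log(ej)\}$. For every pair of simulators, the same law gives the minimax regret of ranking them, up to an additive parametric term. We also find the minimax excess risk of training against finite classes of simulators.

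In the worst case over simulators with $\bar K$ effective actions, evaluation on $n$ contexts to small error $\varepsilon$ takes
$$\Theta\Big(\frac{\sqrt{\bar K}}{\varepsilon}+\frac{\bar K}{\varepsilon^2\log(en\bar K)}\Big)$$
answers per context. At fixed small error, and for large $\bar K$ and $n$, the same dependence on $\bar K$ and $n$ governs population-level ranking under every bounded $f$-divergence that separates distributions.

## 1 Introduction

LLM-based social simulation needs a measure of fidelity that can be computed from human data and optimized. Wang, Chen and Wen (2026) argue that the target is each person's full response distribution. They show that accuracy on a single answer can reverse the TV ranking of two simulators. They regard repeated measurement as impractical, and support this with a lower bound of order $K^2$ answers for ranking two point-mass models at one nearly uniform context with $K$ actions.

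A benchmark, however, has thousands of contexts, and only the average fidelity has to be learned. This leaves a basic design question open. *How far can more respondents substitute for more answers from each respondent?* The answer must depend on the simulator, because LLM probabilities range over many scales within one benchmark.

Two special cases have been studied closely. For one context, Jiao, Han and Weissman (2018) found the rate under conditions that tie the sample size polynomially to the reference distribution. For many contexts with binary answers, Lin et al. (2026) found the rate for the mean of a fixed piecewise polynomial. Neither result covers many contexts with many actions, and neither holds uniformly over simulators.

We answer the question without assuming that similar personas behave similarly. Our contributions are at three levels.

1. **Evaluation.** One explicit formula gives the minimax error for every simulator and every fixed allocation (Theorem 1). It also gives the ranking regret for every pair, up to a parametric term (Theorem 2). Even for one context, it removes the conditions of Jiao et al. and shows that their formula must change outside their range.
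2. **Optimization.** For finite model classes, we find the minimax excess risk in terms of the effective number of *human* actions (Theorem 3). At fixed accuracy, the requirement for ranking extends to Jensen–Shannon and other bounded $f$-divergences (Theorem 4).
3. **Method.** We give a score that attains these rates, and a lower-bound construction that perturbs probabilities at all scales while staying exactly on the simplex.

## 2 Preliminaries

### 2.1 Formulation of Social Simulation

A benchmark has $n$ contexts, each a persona paired with a question. Context $i$ has a finite set of at least two actions and an arbitrary unknown response distribution $p_i$. We observe $m_i\ge1$ answers drawn from $p_i$. The numbers $m_i$ are fixed in advance, and all answers are independent given the $p_i$. A simulator $q$ supplies a known distribution $q_i$ at each context.

Following Wang et al., we measure subjectivity by the effective number of actions,
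$$K_{\rm eff}(p)=\Big(\sum_k\sqrt{p_k}\Big)^2 .$$
Logarithms are natural. The symbols $c,C,\lesssim,\asymp$ involve only universal constants unless stated otherwise.

### 2.2 The Ideal Evaluation Target

The loss of a simulator is
$$L(q)=\frac1n\sum_i \mathrm{TV}(p_i,q_i),\qquad \mathrm{TV}(p,q)=\tfrac12\|p-q\|_1=\sum_k(q_k-p_k)_+ .$$
The best achievable estimation error and ranking regret are
$$R_{\rm est}(q)=\inf_{\hat L}\sup_{p}\mathbb E|\hat L-L(q)|,$$
$$R_{\rm rank}(q,q')=\inf_{\hat q\in\{q,q'\}}\sup_p\mathbb E\big[L(\hat q)-\min\{L(q),L(q')\}\big].$$
The infima range over all procedures, including those tailored to the given simulators. The parametric rate is
$$\sigma=\frac1n\Big(\sum_i \frac1{m_i}\Big)^{1/2},$$
which equals $(nm)^{-1/2}$ when all $m_i=m$.

### 2.3 The Plug-In Practice

The usual estimate replaces $p_i$ by the empirical answer frequencies. When $p_i=q_i$ is uniform on $K$ actions, its bias has order $\min\{1,\sqrt{K/m}\}$, however many contexts are averaged. It therefore needs order $K/\varepsilon^2$ answers per context.

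## 3 Sharp Analysis of Repeated Answers

### 3.1 Evaluation Metric Analysis

A *cell* is a context–action pair $(i,k)$. Write $v(a)=\min\{a,1-a\}$.

**Definition 1 (Resolution).** For one simulator $q$, give cell $(i,k)$ the values $v=v(q_{ik})$ and $h=1$. For a pair $q,q'$, give it the values
$$v=\max\{v(q_{ik}),v(q'_{ik})\},\qquad h=|q_{ik}-q'_{ik}|.$$
Number all cells of the benchmark $j=1,2,\dots$ in nonincreasing order of
$$b_j=\min\big\{h_j,\ v_j,\ \sqrt{v_j/m(j)}\big\},$$
where $m(j)$ is the number of answers at the cell's context. Ties are broken arbitrarily. Put
$$\ell_j=\min\{m(j),\log(ej)\},\qquad \delta_j=\min\Big\{h_j,\ v_j,\ \sqrt{\frac{v_j}{m(j)\,\ell_j}}\Big\}.$$
The *resolution*, written $\Psi(q)$ or $\Psi(q,q')$, is $\frac1n\sum_j\delta_j$.

**Theorem 1 (Rank law for estimation).** For every $n$, every $m_1,\dots,m_n$ and every simulator $q$,
$$R_{\rm est}(q)\asymp\Psi(q)+\sigma .$$

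**Theorem 2 (Rank law for comparison).** For every $n$, every $m_1,\dots,m_n$ and every pair $q,q'$,
$$c\,\Psi(q,q')-C\sigma\ \le\ R_{\rm rank}(q,q')\ \le\ C\big(\Psi(q,q')+\sigma\big).$$
In particular, $R_{\rm rank}\asymp\Psi$ whenever $\Psi$ exceeds a sufficiently large universal multiple of $\sigma$.

**Corollary 1 (Answers per context).** Let all $m_i=m$ and let $\bar K\ge2$. Then
$$\sup_{q:\ \max_iK_{\rm eff}(q_i)\le\bar K}R_{\rm est}(q)\asymp\min\Big\{1,\sqrt{\frac{\bar K}{m\min\{m,\log(en\bar K)\}}}\Big\}.$$
Hence, for $\varepsilon\le c$, the least $m$ that guarantees error $\varepsilon$ has order
$$\frac{\sqrt{\bar K}}{\varepsilon}+\frac{\bar K}{\varepsilon^2\log(en\bar K)}.$$

The proofs are in Appendices C.2–C.6. The results have three implications.

First, respondents substitute for repeats only in part. They reduce the plug-in requirement by a logarithmic factor until it reaches its square root, $\sqrt{\bar K}/\varepsilon$. Further respondents do not reduce its order.

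Second, point-mass simulators have $\Psi=0$. On a large benchmark they can be ranked from one answer per context, however subjective the respondents are. Thus the single-context bound of Wang et al. does not describe the need for repeats on a benchmark. That need arises for the diffuse simulators they advocate.

Third, the logarithmic gain is determined by a cell's rank. Take $n=1$ and $q_k\propto1/(k^2\log(ek))$ on $K\ge m$ actions. As $m\to\infty$, Theorem 1 gives the rate $(\log\log m)/\sqrt m$. The formula $\sum_k\min\{q_k,\sqrt{q_k/(m\log m)}\}$ of Jiao et al., used outside its stated range, would give $1/\sqrt m$.

### 3.2 Training Objective Analysis

For training, let $(x_i,p_i)$, $i\le n$, be i.i.d. from an unknown population $\Pi$. We observe each context $x_i$ and $m$ answers from $p_i$. A simulator maps contexts to distributions and has risk $L_\Pi(q)=\mathbb E\,\mathrm{TV}(p,q(x))$. Define
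$$\mathcal E=\sup_{|\mathcal Q|\le M}\ \inf_{\hat q}\ \sup_{\Pi:\ \mathbb EK_{\rm eff}(p)\le\bar K}\Big(\mathbb E L_\Pi(\hat q)-\min_{q\in\mathcal Q}L_\Pi(q)\Big).$$
The first supremum ranges over all context spaces, finite action sets and classes $\mathcal Q$ of simulators. The learner may output any simulator.

**Theorem 3 (Training).** For all $n,m\ge1$, $M\ge2$ and $\bar K\ge2$,
$$\mathcal E\asymp\min\Bigg\{1,\ \sqrt{\frac{\log M}{n}}+\sqrt{\frac{\bar K}{m\min\{m,\ \log(e+\bar Kn/\log M)\}}}\Bigg\}.$$
The upper bound is attained with $\hat q\in\mathcal Q$. The lower bound holds even if $p$ must be a function of $x$.

The proof is in Appendix C.7. Here $\bar K$ constrains only the humans. The simulators and the nominal number of actions are unrestricted.

### 3.3 Other Divergences

Wang et al. report four metrics: KL, linear-kernel MMD, TV and Jensen–Shannon divergence. For KL between full-support simulators, and for squared MMD, the difference of two losses is affine in $p$. One answer therefore estimates it without bias, as is familiar from proper scoring rules. The next result covers Jensen–Shannon and squared Hellinger divergence.

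**Theorem 4 (Bounded $f$-divergences).** Let $f$ be convex and continuous on $[0,\infty)$, with $f(1)=0$ and $\lim_{t\to\infty}f(t)/t<\infty$. Let $D_f(p\|q)=\sum_kq_kf(p_k/q_k)$, extended by continuity, and suppose it is positive whenever $p\ne q$.

In the model of Section 3.2 with loss $D_f$, let $m^*$ be the least $m$ with the following property. For every pair of simulators, some rule that chooses one of them has expected excess risk at most $\varepsilon$ whenever $\mathbb EK_{\rm eff}(p)\le\bar K$.

There are positive constants $\varepsilon_f,K_f,n_{f,\varepsilon}$ such that, for $\varepsilon\le\varepsilon_f$, $\bar K\ge K_f$ and $n\ge n_{f,\varepsilon}$,
$$m^*\asymp_{f,\varepsilon}\ \sqrt{\bar K}+\frac{\bar K}{\log(en\bar K)} .$$

The proof is in Appendix C.8.

## 4 Rank-Adaptive Debiased Scoring (RADS)

RADS estimates each cell's contribution to the loss from that cell's count. It rests on a bias–variance tradeoff that is uniform up to the endpoints of $[0,1]$.

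**Lemma 1 (One cell).** Let $f:[0,1]\to\mathbb R$ be such that $F(\theta)=f(\sin^2\theta)$ is $\Lambda$-Lipschitz, and let $1\le\ell\le m$. There is a function $g$ such that, for every $x\in[0,1]$ and $N\sim\mathrm{Bin}(m,x)$,
$$|\mathbb Eg(N)-f(x)|\lesssim\frac{\Lambda}{\sqrt{m\ell}},\qquad \operatorname{Var}g(N)\lesssim\frac{\Lambda^2e^{\ell/2}}{m}.$$
If $f$ is also 1-Lipschitz, the bias of the same $g$ is $\lesssim\sqrt{x/(m\ell)}$.

**Evaluation.** We treat both problems together, with $\beta=0$ for estimation and $\beta=1$ for ranking. The target is $G/n$, where
$$G=\sum_iG_i(p_i),\qquad G_i(p)=\mathrm{TV}(p,q_i)-\beta\,\mathrm{TV}(p,q_i').$$
Cell $j=(i,k)$ contributes $f_j(p_{ik})$, where $f_j(x)=(q_{ik}-x)_+-\beta(q'_{ik}-x)_+$. Note that $|f_j|\le h_j$.

Rewrite each hinge $(a-x)_+$ with $a>1/2$ as $(x-a)_++(a-x)$. This gives $f_j=u_j+\lambda_j$ with the following properties.

- We have $|u_j|\le v_j$, and $u_j(\sin^2\theta)$ is $4\sqrt{v_j}$-Lipschitz in $\theta$.
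- The function $\lambda_j$ is affine with slope in $[-1,1]$. It is nonzero for at most two cells per context.

Let $N_j$ be the cell's count. RADS uses the first applicable rule below and sums the results to obtain $\hat G$.

1. If $\delta_j=h_j$, use $0$.
2. If $\delta_j=v_j$, use $\lambda_j(N_j/m(j))$.
3. Otherwise use $\lambda_j(N_j/m(j))+g_j(N_j)$, where $g_j$ comes from Lemma 1 applied to $u_j$ with $\ell=\ell_j$.

A cell of rank $j$ is preceded by $j-1$ cells at least as hard. It can therefore afford to inflate its variance by $e^{\ell_j/2}\le\sqrt{ej}$ in exchange for a smaller bias.

**Training.** For training we use one value of $\ell$ for all cells, and minimize a median of block averages of the following score with $a=q(x)$.

**Lemma 2 (Per-context score).** Let $a$ be a nonnegative vector, let $U_a(p)=\sum_k(a_k-p_k)_+$, and let $1\le\ell\le m$. Some statistic of $m$ answers estimates $U_a(p)$, for every $p$, with
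$$|\text{bias}|\lesssim\min\Big\{\|a\|_1,\sqrt{\frac{K_{\rm eff}(p)}{m\ell}}\Big\},\qquad \text{variance}\lesssim\frac{\|a\|_1e^{\ell/2}}m .$$

## 5 Conclusion

Under independent repeats, the precision with which a benchmark can measure TV fidelity is computable, up to constants, before any answer is collected. One sorts the simulator's cells and sums their resolutions. With enough respondents, worst-case evaluation and finite-class training need only the square root of the number of answers required to learn each person's distribution, and no method needs a smaller order.

## Appendix A Limitations

Answers are modeled as independent draws. We do not treat memory effects, adaptive allocation, or the modal labels used in the experiments of Wang et al. Theorem 2 does not determine regrets below the parametric rate. Theorem 3 concerns finite classes and makes no computational claim. Theorem 4 does not determine the dependence on $\varepsilon$. Our constants are not optimized, and we report no experiments.

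## Appendix B Related Work and Positioning

**One distribution.** Polynomial approximation and its dual, moment matching, are the standard tools for nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2016). We follow this approach. Jiao et al. (2018, Theorem 4) obtain the rate $\sum_k\min\{q_k,\sqrt{q_k/(m\log m)}\}$ provided
$$\log K\lesssim\log m\lesssim\log\sum_k\min\{\sqrt{q_k},\,q_k\sqrt{m\log m}\}.$$
Hao and Orlitsky (2019) give related upper bounds against the plug-in estimator. Theorem 1 with $n=1$ needs no such condition.

**Many distributions with few answers.** For binary answers, the resolution $(m\min\{m,\log n\})^{-1/2}$ is due to Tian, Kong and Valiant (2017) and Vinayak et al. (2019), in restricted ranges. The latter also identify the growth $e^{D^2/m}$ of degree-$D$ estimators that underlies Lemma 1. Zhang and Amini (2026) and Lin et al. (2026) study threshold metrics and the associated decisions, and Lin et al. cover all $n$ and $m$. Their constants depend on the fixed function being estimated. Ahdritz et al. (2024) use repeated categorical labels for higher-order calibration. Our additions are the sharp dependence on the actions and on the simulators, and the treatment of arbitrary pairs and finite classes.

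**Ranking in TV.** Without bounds on the domain, selection in TV loses a factor of three (Bousquet, Kane and Moran, 2019; Aiyer et al., 2026). Theorems 2 and 3 give the additive error at factor one.

**Lower-bound techniques.** Bun, Kothari and Thaler (2018) prove a $\tilde\Omega(\sqrt K)$ polynomial-degree bound for distance from uniform. It is an analogue, at constant accuracy and up to logarithms, of our barrier for unlimited $n$. Oscillating perturbations come from deconvolution lower bounds (Fan, 1991), and stick-breaking is classical. We combine them to avoid Poissonization and conditioning, whose small per-context errors would accumulate over arbitrarily many contexts.

## Appendix C Theoretical Proofs

### C.1 Proof of Lemma 1 (One Cell)

**Construction.** Put $B=16e^4$, $D=\lfloor\sqrt{m\ell/(2B)}\rfloor\le m$ and $\tau=(m\ell)^{-1/2}$. Let $J$ be the Jackson density on $[-\pi/2,\pi/2]$, proportional to $(\sin \nu t/\sin t)^4$ with $\nu=\lfloor D/2\rfloor+1$. Its second moment is $O(\nu^{-2})=O(\tau^2)$. Define
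$$T(\theta)=\int F(\theta+t)J(t)\,dt+\text{const},$$
with the constant chosen so that $T(0)=F(0)$.

The function $T$ is an even trigonometric polynomial of degree at most $D$ in $2\theta$. Hence $T(\theta)=P(\sin^2\theta)$ with $\deg P\le D$. Let $g(N)$ be the unbiased estimator of $P(x)$, obtained by replacing $x^r$ with $\binom Nr/\binom mr$.

**Bias.** The Lipschitz property gives $|T-F|\lesssim\Lambda\tau$ and $|T'|\le\Lambda$.

Suppose $f$ is also 1-Lipschitz, so that $|F'(\theta)|\le2|\theta|$ almost everywhere. For $\theta\ge\tau$, this gives $|T-F|\lesssim\theta\tau+\tau^2\lesssim\theta\tau$. On $[0,\tau]$ it gives $|T'-F'|\lesssim\tau$, so again $|T-F|\lesssim\theta\tau$. Finally, $\theta=\arcsin\sqrt x\le\frac\pi2\sqrt x$.

**Variance.** The variance is zero if $D=0$ or $x\in\{0,1\}$. By symmetry, assume $0<x\le1/2$. Write $P(x+u)=\sum_ra_ru^r$ and $N=\sum_{s\le m} Y_s$ with Bernoulli $Y_s$. In the orthogonal basis $\prod_{s\in I}(Y_s-x)$, the coefficient of $g(N)$ at a set $I$ of size $r$ is $a_r/\binom mr$. Thus
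$$\operatorname{Var}g(N)=\sum_{r=1}^D\binom mr^{-1}(x(1-x))^ra_r^2 .\tag{1}$$

Fix $1\le r\le D$ and put $\rho=r/D$. Take a nonreal $u$ with $|u|=\rho\sqrt x/4$, and continue $\arcsin\sqrt y$ along the segment from $x$ to $x+u$. At distance $t$ from $x$ we have $|y|\ge|x-t|$ and $|1-y|\ge1/4$. Therefore $x+u=\sin^2(\theta+z)$ with
$$|z|\le\int_0^{|u|}|x-t|^{-1/2}dt\le\frac{4|u|}{\sqrt x}=\rho .$$

By the maximum principle, $|T'(\zeta)|\le\Lambda e^{2D|\operatorname{Im}\zeta|}$ for complex $\zeta$. Hence $|P(x+u)-P(x)|\le\Lambda\rho e^{2r}$, and by continuity this holds on the whole circle. Cauchy's estimate gives
$$x^ra_r^2\le\Lambda^2\rho^2(B/\rho^2)^r.$$
Insert this into (1), and use $\binom mr\ge(m/r)^r$ and $r^{r-2}\ge(r-1)!$:
$$\operatorname{Var}g(N)\le\frac{\Lambda^2}{D^2}\sum_{r\ge1}\frac{(BD^2/m)^r}{(r-1)!}=\frac{B\Lambda^2}{m}e^{BD^2/m}\le\frac{B\Lambda^2e^{\ell/2}}m .\qquad\square$$

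### C.2 Upper Bounds in Theorems 1 and 2, and Proof of Lemma 2

**Lemma 3 (Summing cells).** For multinomial counts $(N_k)$ and any functions $g_k$,
$$\operatorname{Var}\sum_kg_k(N_k)\le2\sum_k\operatorname{Var}g_k(N_k).$$

*Proof.* Discard deterministic coordinates. Let $\xi_{sk}$ be the standardized indicator that answer $s$ equals $k$, and let $\Gamma$ be the covariance matrix of $(\xi_{sk})_k$. Then $\Gamma\preceq2\,\mathrm{Id}$, because for one answer $Y$,
$$\operatorname{Var}a_Y=\sum_{k<l}p_kp_l(a_k-a_l)^2\le2\sum_ka_k^2p_k(1-p_k).$$
By the Schur product theorem, the entrywise powers of $\Gamma$ satisfy
$$2\,\mathrm{Id}-\Gamma^{\circ r}=(2\,\mathrm{Id}-\Gamma)\circ\Gamma^{\circ(r-1)}\succeq0.$$
Expand $g_k(N_k)=\sum_Ic_{I,k}\prod_{s\in I}\xi_{sk}$. The variance of the sum is $\sum_{I\ne\emptyset}c_I^\top\Gamma^{\circ|I|}c_I\le2\sum_{I\neq\emptyset}\|c_I\|_2^2$, as claimed. $\square$

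**Upper bounds.** From now on write $\Delta=\sum_j\delta_j=n\Psi$ and $V=\sum_i1/m_i=(n\sigma)^2$.

Each rule of RADS has bias $O(\delta_j)$, so the total bias is $O(\Delta)$. Under rule 3 we have $v_j/m(j)=\delta_j^2\ell_j$. Lemmas 1 and 3 therefore give
$$\operatorname{Var}\hat G\lesssim V+\sum_j\delta_j^2\sqrt j\,\log(ej).$$
For $l\le j$ we have $\delta_l\ge b_l/\sqrt{\ell_l}\ge b_j/\sqrt{\log(ej)}$. Summing over $l\le j$ yields
$$\delta_j\le b_j\le\frac{\Delta\sqrt{\log(ej)}}j .$$
Since $\sum_jj^{-3/2}\log^2(ej)<\infty$, the variance is $O(V+\Delta^2)$. Thus $\mathbb E|\hat G-G|\lesssim\Delta+\sqrt V$.

For ranking, choose by the sign of $\hat G$. The regret is at most $|\hat G-G|/n$. $\square$

**Proof of Lemma 2.** The hinge $(a_k-x)_+$ is 1-Lipschitz in $x$ and $2\sqrt{a_k}$-Lipschitz in $\theta$. If $a_k\ge1/(m\ell)$, estimate it by Lemma 1. Otherwise use the constant $a_k$, whose bias is $\min\{a_k,p_k\}$. In both cases the bias is $\lesssim\min\{a_k,\sqrt{p_k/(m\ell)}\}$ and the variance is $\lesssim a_ke^{\ell/2}/m$. Sum over $k$ using Lemma 3. $\square$

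### C.3 Two Laws That Answers Cannot Distinguish

Let $w$ be the probability density proportional to $(\sin(z/12)/z)^6$. It has a finite fourth moment. Its Fourier transform $\hat w$ is a nonnegative piecewise polynomial supported on $[-\frac12,\frac12]$. Define the densities
$$w_\pm(z)=w(z)(1\pm\sin z).$$
Both have mean zero, because $\hat w'(1)=0$. Their unique medians are $\pm\mu$ with $\mu>0$, because Fourier inversion and Abel summation give
$$\int_0^\infty w(z)\sin z\,dz=\frac1{2\pi}\int\frac{\hat w(\xi)}{1-\xi^2}\,d\xi>0 .$$

The function $a\mapsto\int|z-a|(w_+-w_-)(z)\,dz$ is continuous and odd. It vanishes at infinity because the means agree. It is not identically zero because its second derivative is $2(w_+-w_-)$. It therefore has a positive maximum at some $a_0$.

Let $Z$ be a draw from $w_\pm$ minus $a_0$. We call $\pm$ the *sign* of its law. The function $\gamma(a)=\mathbb E_+|Z-a|-\mathbb E_-|Z-a|$ then satisfies
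$$\gamma(a)\le\gamma(0),\qquad\gamma(0)>0,\qquad\gamma(a)\to0\ \text{ as }|a|\to\infty .\tag{2}$$
The medians of $Z$ are $\mu_\pm=\mathbb EZ\pm\mu$. Since they are unique and distinct,
$$\zeta:=\min_a\sum_\pm\big(\mathbb E_\pm|Z-a|-\mathbb E_\pm|Z-\mu_\pm|\big)>0 .\tag{3}$$

**Lemma 4 (Hidden oscillation).** Let $\theta\in\mathbb R$, $\omega>0$, $X=\sin^2(\theta+Z/\omega)$ and $N\mid X\sim\mathrm{Bin}(m,X)$. The two laws of $N$ coincide if $\omega>4m$. For $t\ge1$, their TV distance is at most $(10t)^{-2}$ if
$$\omega\ge C_1\sqrt{m\min\{m,\log(et)\}},$$
where $C_1$ is universal.

*Proof.* Absorb $a_0$ into $\theta$. For a suitable choice of signs, the distance equals
$$\operatorname{Im}\int w(z)e^{iz}\,\Phi(\theta+z/\omega)\,dz,\qquad\Phi(\vartheta)=\sum_{s=0}^m\pm\binom ms\sin^{2s}\vartheta\,\cos^{2m-2s}\vartheta .$$
For real $z$ and $y\ge0$,
$$|\Phi(z+iy)|\le\big(|\sin(z+iy)|^2+|\cos(z+iy)|^2\big)^m=\cosh^m(2y),$$
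$$|w(z+iy)|\lesssim e^{y/2}(1+|z|)^{-6}.$$
Shifting the contour up by $y$ bounds the distance by $Ce^{-y/2}\cosh^m(2y/\omega)$. If $\omega>4m$, this tends to zero as $y\to\infty$. In general, use $\cosh u\le e^{u^2/2}$ and $y=\omega^2/(8m)$ to get $Ce^{-\omega^2/(32m)}$.

For the last claim, use the first bound if $m\le\log(et)$ and the second otherwise. $\square$

### C.4 Embedding the Two Laws in the Simplex

Let $A=\{1,\dots,a\}$ be a proper subset of the actions, and let $r$ be a distribution on its complement. Given $X_1,\dots,X_a\in[0,1]$, define the stick-breaking distribution
$$S_k=\prod_{l<k}(1-X_l),\qquad p_k=X_kS_k\ \ (k\in A),\qquad p_l=Sr_l\ \ (l\notin A),\tag{4}$$
where $S=S_{a+1}$.

To sample from $p$, toss coins with biases $X_1,\dots,X_a$ and return the first success. If there is none, draw from $r$. This description has two consequences.

- The $m$ answers are a randomized function of conditionally independent $\mathrm{Bin}(m,X_k)$ counts. So when the $X_k$ are independent, the distances in Lemma 4 add up to a bound for the answers.
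- Changing one $X_k$ by $t$ changes $p$ by at most $2|t|$ in $\ell_1$.

Below, $\eta$ is a sufficiently small universal constant. Implied constants do not depend on $\eta$ until it is fixed.

**Lemma 5 (Embedding).** Let $q$ be a distribution, and suppose $|A|=1$ or $q(A)\le\eta$. Let $0<s_k\le\eta\,v(q_k)$ for $k\in A$. Let $Z_k$ be independent copies of $Z$ with arbitrary signs. There is a map from $(Z_k)$ to a distribution $p$ of the form (4), not depending on the signs, such that:

1. $\mathbb E|p_k-q_k-s_kZ_k|\lesssim\eta s_k$ for $k\in A$.
2. $\mathbb ES$ does not depend on the signs. Every function of $p$ that is 1-Lipschitz in $\ell_1$ has variance $\lesssim\sum_As_k^2$.
3. Suppose $t_k\ge1$ and $s_k\le\eta\sqrt{v(q_k)/(m\min\{m,\log(et_k)\})}$ for all $k\in A$. Then the laws of $m$ answers under any two sign patterns are within $\sum_A(10t_k)^{-2}$ in TV.

The coordinates in $A$ do not depend on $r$.

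*Proof.* Order $A$ so that $s_k^2/q_k$ is nondecreasing. Define recursively
$$\bar S_k=\mathbb ES_k,\quad\theta_k=\arcsin\sqrt{q_k/\bar S_k},\quad\omega_k=\frac{\bar S_k\sin2\theta_k}{s_k},\quad X_k=\sin^2(\theta_k+Z_k/\omega_k).$$

We show by induction that, for $k\le a$, the number $\bar S_k$ is independent of the signs and is at least $1-3\eta$. This holds for $\bar S_1=1$. Given it for $k$,
$$\omega_k=\frac{2\sqrt{q_k(\bar S_k-q_k)}}{s_k}\ge\frac{\sqrt{v(q_k)}}{s_k}>4 .\tag{5}$$
Lemma 4 with $m=1$ shows that $\mathbb EX_k$, and hence $\bar S_{k+1}$, is independent of the signs. Taylor's formula gives
$$|\bar S_kX_k-q_k-s_kZ_k|\le Z_k^2/\omega_k^2\le\eta s_kZ_k^2 .\tag{6}$$
Hence $\mathbb EX_k\le3q_k$ and $\operatorname{Var}X_k\lesssim s_k^2$. If $a>1$, then $\bar S_{k+1}\ge1-3q(A)\ge1-3\eta$, which completes the induction.

Claim 2 now follows from the Efron–Stein inequality. Claim 3 follows from (5) and Lemma 4.

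If $a=1$, claim 1 follows from (6). Otherwise the chosen order gives
$$\operatorname{Var}S_k\le\sum_{l<k}\operatorname{Var}X_l\lesssim\sum_{l<k}s_l^2\le\frac{\eta s_k^2}{q_k}.$$
By independence, $\mathbb E|X_k(S_k-\bar S_k)|\lesssim\sqrt{\eta q_k}\,s_k\le\eta s_k$. Together with (6), this proves claim 1. $\square$

### C.5 Lower Bounds in Theorems 1 and 2

If $\beta=1$, exchange $q$ and $q'$ if necessary so that the cells with $v_j=v(q_{ik})$ carry at least half of $\Delta$. Put $d_{ik}=\delta_j$ on those cells and $d_{ik}=0$ elsewhere. If $\beta=0$, put $d_{ik}=\delta_j$ on all cells.

**Step 1: one context.** Drop the index $i$, and write $G$ for $G_i$. Suppose $d=\sum_kd_k>0$. We apply Lemma 5 to a set $A$ of actions with $d_k>0$, taking $s_k=\eta d_k$ and $t_k$ equal to the rank of the cell. Setting all signs to $+$, or all to $-$, gives two priors. We claim that $A$ and $r$ can be chosen so that
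$$\mathbb E_+G-\mathbb E_-G\gtrsim\eta^4d .\tag{7}$$

Since $d_k\le h_k$, property (2) gives, for small $\eta$ and every $k\in A$,
$$\gamma(0)-\beta\,\gamma\big((q_k'-q_k)/s_k\big)\ge\gamma(0)/2 .\tag{8}$$

*Case I: some $d_k\ge\eta^3d$.* Take $A=\{k\}$ and $r=q(\cdot\mid A^c)$. Then $p=q+(p_k-q_k)u$, where $u_k=1$ and $u_l=-r_l$ for $l\neq k$. Extend $G$ to all vectors using $\frac12\|\cdot\|_1$. It remains 1-Lipschitz, so Lemma 5(1) gives
$$\mathbb E_+G-\mathbb E_-G=\frac{s_k}2\sum_{l:\,u_l\ne0}|u_l|\Big[\gamma(0)-\beta\,\gamma\Big(\frac{q_l'-q_l}{s_ku_l}\Big)\Big]+O(\eta s_k).$$
Every term is nonnegative by (2), and the term $l=k$ is bounded below by (8). This proves (7).

*Case II: all $d_k<\eta^3d$.* Give action $k$ the cost $q_k+h_k/\sum_lh_l$, so that the total cost is 2. Sort the actions with $d_k>0$ by decreasing ratio of $d_k$ to cost. Let $A$ be the longest prefix of cost at most $\eta$. Either it contains all these actions, or adding the next one brings its $d$-mass to at least $\eta d/2$. Hence
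$$q(A)\le\eta,\qquad\sum_Ah_k\le\eta\sum_lh_l,\qquad\sum_Ad_k\ge\frac{\eta d}2-\eta^3d\ge\frac{\eta d}4 .$$

By Lemma 5(1) and (8), each action in $A$ contributes $\gtrsim s_k$ to the left side of (7). The actions outside $A$ contribute a 1-Lipschitz function of $S$, and $S$ has the same mean under both priors. By Lemma 5(2), their effect is at most a constant times
$$\Big(\sum_As_k^2\Big)^{1/2}\le\eta\Big(\eta^3d\sum_Ad_k\Big)^{1/2}\le2\eta\sum_As_k .$$
Thus (7) holds for every $r$.

If $\beta=1$, we can also *balance* a Case II context, that is, arrange $\mathbb E_+G+\mathbb E_-G=0$. Put $H=\mathrm{TV}(q,q')$, so that $\sum_Ah_k\le2\eta H$ and $q'(A)\le3\eta$.

- For $r=q(\cdot\mid A^c)$, we have $\mathbb E_\pm\mathrm{TV}(p,q)\le\sum_A\mathbb E_\pm|p_k-q_k|\lesssim\eta H$. Since $G\le2\,\mathrm{TV}(p,q)-H$, both means of $G$ are negative.
- For $r=q'(\cdot\mid A^c)$, we likewise have $\mathbb E_\pm\mathrm{TV}(p,q')\lesssim\eta H$. Since $G\ge H-2\,\mathrm{TV}(p,q')$, both means are positive.

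By continuity, some $r$ on the segment between these two balances the context. Now fix $\eta$.

**Step 2: all contexts.** Use these priors independently across contexts. Where $d=0$, fix $p_i=q_i$ if $\beta=0$ and $p_i=(q_i+q_i')/2$ if $\beta=1$.

By Lemma 5(3), the two laws of the data are within $\sum_j(10j)^{-2}<1/50$ in TV. Since $\sum_kd_{ik}^2\le\sum_kq_{ik}/m_i=1/m_i$, Lemma 5(2) gives $\operatorname{Var}_\pm G\lesssim V$ for the full sum $G$. Both bounds persist if further contexts are fixed at common values.

**Step 3: estimation.** The two means of $G$ differ by at least $c\Delta$. Suppose $\Delta\ge C\sqrt V$ with $C$ large. By Chebyshev's inequality, under each prior $G$ lies within $c\Delta/4$ of its mean with probability at least $0.9$. Every test between the priors errs with probability at least $0.49$ under one of them. Thresholding an estimator at the midpoint of the means therefore shows $R_{\rm est}\gtrsim\Delta/n$.

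It remains to prove $R_{\rm est}\gtrsim\sigma$. In each context choose an action $k$ with $q_{ik}\le1/2$. Give it mass $y_i\ge1/2$, and spread the rest in proportion to $q_i$. Then $\mathrm{TV}(p_i,q_i)=y_i-q_{ik}$. Compare
$$y_i=\frac12\qquad\text{with}\qquad y_i=\frac12+\frac1{4m_i\sqrt V}.$$
The losses differ by $\sigma/4$, and the KL divergence of the second data law from the first is at most $1/4$. Le Cam's two-point bound finishes the proof of Theorem 1.

**Step 4: ranking.** We must place the two means of $G$ on opposite sides of zero. Only Case I contexts are unbalanced. List them as $i_1,i_2,\dots$ in nonincreasing order of $H_i=\mathrm{TV}(q_i,q_i')$. The $d$-mass of $i_1$ is at most $\eta^{-3}m_{i_1}^{-1/2}\lesssim\sqrt V$.

Let $I$ be whichever of $\{i_2,i_4,\dots\}$ and $\{i_3,i_5,\dots\}$ has the larger $d$-mass. Let $I'$ contain the other Case I contexts. Matching each element of $I$ with its predecessor gives $\sum_IH_i\le\sum_{I'}H_i$.

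Keep the priors on $I$. We always have $|G_i|\le H_i$, and $G_i$ takes every value in $[-H_i,H_i]$ on the segment from $q_i$ to $q_i'$. We can therefore fix the contexts in $I'$ so that
$$\mathbb E_+G=-\mathbb E_-G\ge c\Delta-C\sqrt V .$$

Suppose $\Delta\ge C'\sqrt V$ with $C'$ large. Then $\pm G\ge c\Delta/4$ with probability at least $0.9$ under the prior $\pm$. Under one of the priors, any rule chooses the simulator with the larger mean loss with probability at least $0.49$. Its regret is therefore $\gtrsim\Delta/n$.

If $\Delta<C'\sqrt V$, the claimed lower bound is nonpositive for a suitable $C$. This proves Theorem 2. $\square$

### C.6 Proof of Corollary 1

Uniform simulators on $\lfloor\bar K\rfloor$ actions give the lower bound, since all ranks are at most $n\bar K$.

For the upper bound, put $\ell=\min\{m,\log(en\bar K)\}$. Cells with $j>\sqrt{n\bar K}$ have $\ell_j\ge\ell/2$. Since $\sum_j\sqrt{v_j}\le n\sqrt{\bar K}$, they contribute $O(\sqrt{\bar K/(m\ell)})$ to $\Psi$.

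By Cauchy–Schwarz and $\sum_jv_j\le n$, the other cells contribute at most $\sqrt{\bar K/m}\,(n\bar K)^{-1/4}$. This quantity is at least $\sigma$ and is $O(\sqrt{\bar K/(m\ell)})$. Finally, $R_{\rm est}\le1$. $\square$

### C.7 Proof of Theorem 3 (Training)

**Upper bound.** Put $R=\lceil\log_2M\rceil+2$. If $n<R$, the claimed rate has order one and there is nothing to prove. Otherwise let $\bar n=n/\log M$ and $\ell=\min\{m,\log(e+\bar K\bar n)\}$.

Score each $q\in\mathcal Q$ on each context by Lemma 2 with $a=q(x_i)$. Over the population, this score has bias $O(\sqrt{\bar K/(m\ell)})$. Its conditional mean is bounded, so its variance is at most $W=C(1+e^{\ell/2}/m)$.

Take the median of $R$ block averages, each over $\lfloor n/R\rfloor$ contexts. By Chebyshev's inequality, the median deviates from the expected score by more than $t\sqrt{W/\lfloor n/R\rfloor}$ with probability at most $(2/t)^R$. A union bound over $\mathcal Q$ gives $(4/t)^R$. Integrating this tail, the expected largest deviation is
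$$\lesssim\sqrt{W/\bar n}\lesssim\bar n^{-1/2}+\sqrt{\bar K/m}\,(\bar K\bar n)^{-1/4}\lesssim\bar n^{-1/2}+\sqrt{\bar K/(m\ell)}.$$
The minimizer of the median therefore attains the claimed rate.

**Lower bound.** Let $x$ be uniform on $J=\min\{\lfloor\log_2M\rfloor,n\}$ points. Each point carries an unknown sign, which determines the law of $p$ there. For two distributions $q^\pm$ specified below, take $\mathcal Q=\{q^+,q^-\}^J$.

We use Assouad's argument in the following form. Suppose that, for some $\alpha>0$:

- the excess loss of predicting $y$ instead of $q^\pm$, at a point of sign $\pm$, is at least $e_\pm(y)-\alpha/8$, where $e_\pm\ge0$ and $e_++e_-\ge\alpha$;
- flipping one sign changes the law of the data by at most $1/2$ in TV.

Averaging over uniform signs then gives excess risk at least $\alpha/4-\alpha/8=\alpha/8$ for every learner.

*First term.* Let $q^\pm$ be the point masses on two actions. Under sign $\pm$, let $p=q^\pm$ with probability $\frac12+c\sqrt{J/n}$, and $p=q^\mp$ otherwise. Flipping a sign costs KL divergence $O(c^2)$. The conditions hold with $\alpha\asymp\sqrt{J/n}$. This proves the theorem if $J=n$, so assume $J=\lfloor\log_2M\rfloor$.

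*Second term.* Suppose first that $K=\lfloor\bar K\rfloor\ge2\eta^{-3}$. Apply Lemma 5 with $q$ and $r$ uniform, $|A|=2\lfloor\eta K/2\rfloor\ge\eta^{-2}$, and all $t_k=t$ and $s_k=s$, where
$$t=\frac{Kn}J,\qquad s=\eta\min\Big\{\frac1K,\ \frac1{\sqrt{Km\min\{m,\log(et)\}}}\Big\}.$$
Under sign $\pm$, give half of the $Z_k$ the sign $\pm$ and the other half the sign $\mp$. Flipping one point's sign changes the data law by at most $(n/J)K(10t)^{-2}\le1/100$.

Set $q_k^\pm=q_k+s\operatorname{median}(Z_k)$ on $A$, and spread the remaining mass according to $r$. The two medians average to $\mathbb EZ$, so Lemma 5(1) gives $|q^\pm(A)-\mathbb E_\pm p(A)|\lesssim\eta s|A|$. By Lemma 5(2), the actions outside $A$ contribute
$$O\big(\eta s|A|+s\sqrt{|A|}\big)=O(\eta s|A|)$$
to the loss of $q^\pm$. They contribute a nonnegative amount to the loss of any $y$.

By Lemma 5(1) again, the excess loss of $y$ is at least $e_\pm(y)-O(\eta s|A|)$, where
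$$e_\pm(y)=\frac12\sum_{k\in A}\Big(\mathbb E_\pm|q_k+sZ_k-y_k|-\mathbb E_\pm|q_k+sZ_k-q^\pm_k|\Big)\ge0 .$$
By (3), $e_++e_-\ge\alpha:=\zeta s|A|/2$. For small fixed $\eta$ both conditions hold, and $\alpha$ has the required order.

If $\lfloor\bar K\rfloor<2\eta^{-3}$, use $K=2$ and $A=\{1\}$, giving $Z_1$ the sign of the point. Now $\mathrm{TV}(p,y)=|p_1-y_1|$, so Lemma 5(1) and (3) apply directly with $\alpha=\zeta s$. Since $\bar K$ is bounded, only a constant is lost. All the constructions use at most $\bar K$ actions, so $K_{\rm eff}(p)\le\bar K$.

*Making $p$ a function of $x$.* Append to $x$ an identifier drawn uniformly from a large finite set, and draw $p$ once for each enlarged context. The $n$ training contexts and one test context have distinct identifiers with probability tending to one as the set grows. On that event the experiment is the one above, with uninformative identifiers. The loss is bounded, so the same lower bound follows. $\square$

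### C.8 Proof of Theorem 4 (Bounded $f$-Divergences)

**Upper bound.** Let $b=\lim f(t)/t$. Interpolate $f(t)-bt$ on a fine grid of a long interval, and continue the interpolant as a constant. This approximates $f$, within $\varepsilon(1+t)/8$, by a finite sum
$$b_0+bt+\sum_rc_r(t_r-t)_+ .$$
Hence $D_f(p\|q)$ is within $\varepsilon/4$ of $b_0+b+\sum_rc_rU_{t_rq}(p)$.

Apply Lemma 2 to each term, and argue as in C.7 with $M=2$. The excess risk is at most
$$\frac\varepsilon2+O_{f,\varepsilon}\Bigg(\frac1{\sqrt n}+\sqrt{\frac{\bar K}{m\min\{m,\log(en\bar K)\}}}\Bigg),$$
which gives the upper bound on $m^*$.

**Lower bound.** Put $\varphi(t)=f(t)-2f(t/2)$. Then $|\varphi(t)|\lesssim_f1+t$. Moreover, $\varphi$ is not affine. If it were, its right derivative $f'(t)-f'(t/2)$ would be constant, and letting $t\to\infty$ shows that the constant is zero. Since $f'$ is monotone, $f$ would be affine, contradicting $D_f>0$.

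We next find $\alpha\in\mathbb R$ and $\lambda>0$ such that $Y=\alpha+\lambda Z$ satisfies
$$\mathbb E_+\varphi(Y^2)\ne\mathbb E_-\varphi(Y^2).\tag{9}$$
Suppose there are none. Then the convolution of $F(z)=\varphi(z^2)$ with every dilate of $w(z)\sin z$ vanishes. The Fourier transform of $w(z)\sin z$ is smooth and nonzero on some open interval and on its reflection. So the tempered distribution $\hat F$ vanishes on all dilates of these intervals, and is supported at zero. Thus $F$ is an even polynomial of degree at most two. This makes $\varphi$ affine, a contradiction.

Let $a=\lfloor\bar K\rfloor-1$, and let $\rho<1/4$ be a small positive constant depending on $f$. Put $q_k=\rho/a$ and $q_k'=2\rho/a$ for $k\le a$, with the remaining mass on one further action. Define $p$ by (4), with $X_k=\sin^2(\sqrt{\rho/a}\,Y_k)$ and $Y_k$ independent copies of $Y$ of a common sign. Then
$$G(p):=D_f(p\|q)-D_f(p\|q')=\frac\rho a\sum_{k\le a}\varphi(ap_k/\rho)+\psi(S),$$
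where $\psi$ is continuous on $[0,1]$ and does not depend on $a$.

Both signs give the same value of $\nu=\mathbb EY^2$. As $a\to\infty$, we have $a\,\mathbb EX_k\to\rho\nu$ and $\operatorname{Var}S_k=O_f(1/a)$. Hence $S_k\to e^{-\rho\nu u}$ in probability when $k/a\to u$. In particular, $\mathbb E_\pm\psi(S)$ have the same limit. Since $ap_k/\rho\le Y_k^2$, dominated convergence gives
$$\mathbb E_+G-\mathbb E_-G\ \longrightarrow\ \rho\int_0^1(\mathbb E_+-\mathbb E_-)\,\varphi\big(Y^2e^{-\rho\nu u}\big)\,du .$$
By (9) and continuity, this limit is nonzero for small $\rho$. The gap is therefore at least $c_f$ in absolute value for $\bar K\ge K_f$.

The function $G$ is bounded by a constant depending on $f$, and the values $G(q)<0<G(q')$ do not depend on $a$. Mix both priors with the same point mass at $q$ or $q'$, with the weight chosen to make their two means of $G$ sum to zero. The original priors keep a weight bounded below in terms of $f$. We obtain two populations that rank $q$ and $q'$ oppositely, each with margin at least $c_f'$.

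The frequency in Lemma 4 is $\omega=\sqrt{a/\rho}/\lambda\asymp_f\sqrt{\bar K}$. If $m\min\{m,\log(en\bar K)\}\le c_f''\bar K$, the two data laws are within $na(10n\bar K)^{-2}\le1/100$ in TV. Every rule then has excess risk at least $c'_f/3$ under one of the populations. Taking $\varepsilon_f=c_f'/4$ proves the lower bound on $m^*$. $\square$
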